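# The Worst-case Price of Smoothing without a Mask Token

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies LLM safety detectors by masking tokens or by replacing them at random. At equal clean probability and noise rate, uniform replacement is known to certify at least as much as masking. Here, we compare the kernels after the noise rate and the detector have been optimized. We consider prompts of length $N$, one kernel applied independently to every token, and computationally unrestricted detectors. Detectors must flag unsafe prompts with probability at least $1/2$ and benign prompts with probability below $\tau\le1/100$, and the clean probability is capped at the Monte Carlo resolution.

First, we show that keyword detection is the hardest task: a kernel that detects $K\ge\ln(1/\tau)$ keywords from every keyword set solves every task on which masking certifies a large constant times $K$. Second, we determine the worst-case radius of the uniform kernel up to absolute constants. For $N\ge64\ln(1/\tau)$, its largest loss against masking is a factor $\Theta(\sqrt{N/\ln(1/\tau)})$ at every vocabulary size. Third, every token-to-token kernel chosen before the task suffers this loss on some task, whereas one extra output symbol removes it.

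## 1 Introduction

Safety detectors for large language models (LLMs) can be evaded by editing a few tokens of a harmful prompt. Randomized smoothing (Cohen et al., 2019) rules out such edits within a certified radius. For text, the main design choice is the noise. The **absorbing kernel** replaces tokens by a mask symbol, and the **uniform kernel** replaces them by random tokens.

Chen et al. (2026) compute tight certificates for both kernels with knapsack solvers. Let $q$ be the vocabulary size. At the same clean probability $p_A$ and noise rate $\beta\le1-1/q$, they prove that the uniform radius is at least the absorbing radius. For fixed $p_A<1$, the two certificates coincide as $q\to\infty$. They point out that the kernels need not attain the same $p_A$, and masking often does better in their experiments. This leaves open how the kernels compare when each receives its best detector and noise rate.

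In this work, we determine how far their comparison extends to this setting. Write $L=\ln(1/\tau)$, and consider all tasks on which masking certifies radius $R$. Table 1 gives the radius that each kind of kernel can guarantee on this class.

**Table 1:** Worst-case radius for $\sqrt{NL}\le R\le N/4$ in the model of Sec. 3.1, up to an additive one. The kernel is chosen before the task. The uniform row also holds when $\beta$ is tuned to the task.

| Kernel | Guaranteed radius |
|---|---|
| Absorbing ($q+1$ outputs) | $\Theta(R)$ |
| Best kernel with $q$ outputs | $\Theta(R^2/N)$ |
| Uniform | $\Theta\big(R\sqrt{L/N}+R^2/(qN)\big)$ |
| Any kernel with fewer than $q$ outputs | $0$ |

The upper bound for the uniform kernel has a simple cause. Masking never creates a keyword, while substitution creates spurious keywords whose number fluctuates by about $\sqrt N$. The harder part is to show that no other task is worse, since a task may depend on arbitrary interactions among all $N$ tokens.

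We make three contributions within the model of Sec. 3.1. We reduce arbitrary tasks to keyword tasks for every token kernel, with no logarithmic loss (Theorem 4.1). We determine the worst-case uniform radius for all $q$ and all $1\le R\le N/4$ (Theorem 5.1). Finally, we determine the best guarantee for each size of the output alphabet (Theorem 5.3).

## 2 Background and Preliminaries

**Discrete randomized smoothing.** Lee et al. (2019) give tight certificates for uniform substitution. Levine & Feizi (2020) obtain larger empirical radii by masking and note that masking tells the classifier which entries survived. Bojchevski et al. (2020) observe that symmetric noise destroys sparse inputs. Our keyword example quantifies these observations. In the other direction, Delattre et al. (2026) prefer the uniform kernel for suffix attacks because of its stronger certificate. The impossibility results of Blum et al. (2020) and Yang et al. (2020) concern continuous $\ell_p$ perturbations.

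**Comparison of channels.** Polyanskiy & Wu (2017) show that suitable erasure channels dominate other channels in the less-noisy order, and that this order tensorizes. We need the reverse comparison, which cannot hold exactly: a nontrivial symmetric channel is never less noisy than a nontrivial erasure channel (Makur & Polyanskiy, 2018). Hązła et al. (2021) pass from erasures to errors for binary linear codes. Pensia et al. (2023a) describe a quadratic cost of local noise in testing two i.i.d. hypotheses. Our reduction covers arbitrary sets of strings and arbitrary token kernels.

**Tools.** We use the minimax approach to composite testing (Le Cam, 1986) and the usual coordinate-by-coordinate proof of tensorization. Grouping by likelihood ratio appears in reverse data-processing inequalities, where a logarithmic factor is lost (Pensia et al., 2023b). For distributions $\mu,\nu$, write

$$
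\mathrm{BC}(\mu,\nu)=\sum_a\sqrt{\mu_a\nu_a},\qquad h=1-\mathrm{BC},\qquad D(\mu,\nu)=\sum_a\frac{(\mu_a-\nu_a)^2}{\mu_a+\nu_a},
$$

and $\chi^2(\mu\|\nu)=\sum_a(\mu_a-\nu_a)^2/\nu_a$, with $0/0=0$. The coefficient $\mathrm{BC}$ is multiplicative on products and cannot decrease under post-processing. With $\mathrm{TV}$ denoting total variation distance, we have the standard inequalities

$$
h\le\mathrm{TV}\le\sqrt{1-\mathrm{BC}^2},\qquad 2h\le D\le4h. \tag{1}
$$

The symbols $\asymp$, $\lesssim$ and $\Theta$ hide only absolute constants.

## 3 Upper Bounding the Certified Radius via Keyword Tasks

### 3.1 Formulation

Let $\mathcal V$ be a vocabulary of size $q\ge2$. Fix

$$
0<\tau\le1/100,\qquad L=\ln(1/\tau),\qquad \tau^2\le\varepsilon\le\tau.
$$

A *token kernel* is a stochastic matrix $W$ with rows $W_a$, $a\in\mathcal V$, on a finite output alphabet $\mathcal Z$. A prompt $x\in\mathcal V^N$ produces $z\sim W_x=\bigotimes_iW_{x_i}$. We write $\mu W$ for the output law of a random token or prompt with law $\mu$.

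A detector $f:\mathcal Z^N\to[0,1]$ has smoothed value $g(x)=\mathbb E_{W_x}f$. Set $p_A=\min\{g(x),1-\varepsilon\}$. The fractional knapsack certificate holds at $x$ with radius $d$ if

$$
\mathbb E_{W_x}f'\ge p_A\ \Longrightarrow\ \mathbb E_{W_y}f'\ge\tau
$$

for all $f':\mathcal Z^N\to[0,1]$ and all $y$ with $\|x-y\|_0\le d$. The 0-1 certificate restricts $f$ and $f'$ to binary values. For the absorbing kernel with masking probability $\beta$, the fractional certificate holds exactly when (Chen et al., 2026, Theorem 5.2)

$$
\beta^d\ge1-p_A+\tau. \tag{2}
$$

The cap $1-\varepsilon$ is the largest lower confidence bound that the sample budget permits. Chen et al. use $\tau=4.6\times10^{-5}$ and $10^6$ samples at 99% confidence, which gives $\varepsilon\approx4.6\times10^{-6}$.

**Definition 3.1.** A *task* is a pair $T=(\mathcal U,\mathcal B)$ of disjoint nonempty sets of unsafe and benign prompts. A detector is *admissible* if $g\ge1/2$ on $\mathcal U$ and $g<\tau$ on $\mathcal B$. Let $\mathrm{rad}(W,T)$ be the largest radius at which some admissible detector has a fractional certificate at every $x\in\mathcal U$. It is $0$ if no detector is admissible.

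Let $\mathrm{rad}_{\rm abs}(T)$ and $\mathrm{rad}_{\rm unif}(T)$ be its maxima over the noise rate for the two kernels. For an integer $R\ge1$, put

$$
\mathcal T_R=\{T:\mathrm{rad}_{\rm abs}(T)\ge R\}.
$$

Taking $f'=f$ gives $\mathrm{rad}(W,T)<\mathrm{dist}(\mathcal U,\mathcal B)$. This is the Human Bound of Chen et al.

### 3.2 Keyword Tasks

**Definition 3.2.** Let $\emptyset\ne A\subsetneq\mathcal V$ and $1\le K\le N$. In the *keyword task* $T_{A,K}$, unsafe prompts contain at least $K$ tokens from $A$, and benign prompts contain none. Distributions $\mu,\nu$ on $\mathcal V$ form a *keyword pair of rate $\kappa>0$ for $A$* if $\mu(A)=\kappa$ and $\nu(A)=0$.

We measure the effect of one token substitution by

$$
b(W)=\min_{a,a'}\mathrm{BC}(W_a,W_{a'}),\qquad \Lambda(W)=\ln(1/b(W)).
$$

**Proposition 3.3.** (Proof in Appendix A.) *Let $K\le N/2$.*

*(a) We have $\mathrm{rad}_{\rm abs}(T_{A,K})\ge\lfloor(1-3\tau)K\rfloor$. In particular, $T_{A,2R}\in\mathcal T_R$ for $R\le N/4$.*

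*(b) If $W$ has an admissible detector for $T_{A,K}$, then every keyword pair of rate $K/N$ for $A$ satisfies*

$$
N\chi^2(\mu W\|\nu W)\ge L-\ln16\ge L/3.
$$

*(c) We have $\mathrm{rad}(W,T_{A,K})\le\ln(1/\varepsilon)/\Lambda(W)\le2L/\Lambda(W)$. The same bound holds for the 0-1 certificate.*

Intuitively, (b) forces the kernel to preserve a rare keyword, and (c) charges it for preserving the attacker's tokens as well.

## 4 Lower Bounding the Certified Radius via Reduction to Keywords

Say that $W$ *separates $T$ with error $\xi$* if some detector has $g\ge1-\xi$ on $\mathcal U$ and $g\le\xi$ on $\mathcal B$.

**Theorem 4.1.** (Proof in Appendix B.4.) *Let $K\ge L$ and $R\ge2^{14}K$ be integers with $R\le N$. If a token kernel separates $T_{A,K}$ with error $\tau$ for every $A$, then it separates every $T\in\mathcal T_R$ with error $\tau^2$.*

The main step concerns a single token. If a kernel loses information about some sufficiently distant pair of distributions, it loses a comparable fraction about a keyword pair.

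**Lemma 4.2 (Localization).** (Proof in Appendix B.1.) *Suppose $D(\mu,\nu)\ge16\kappa>0$. For every token kernel $W$, there is a keyword pair $(\mu',\nu')$ of rate $\kappa$ with*

$$
D(\mu'W,\nu'W)\le32\kappa\,\frac{D(\mu W,\nu W)}{D(\mu,\nu)}.
$$

Two further lemmas carry this comparison to whole prompts.

**Lemma 4.3 (Tensorization).** (Proof in Appendix B.2.) *Suppose $\mathrm{BC}(\mu W,\nu W)\le c\,\mathrm{BC}(\mu W',\nu W')$ for all distributions $\mu,\nu$ on $\mathcal V$. Then $\mathrm{BC}(PW,QW)\le c^N\mathrm{BC}(PW',QW')$ for all distributions $P,Q$ on $\mathcal V^N$.*

**Lemma 4.4 (Amplification).** (Proof in Appendix B.3.) *Let $T\in\mathcal T_R$, and let $W'$ be absorbing with $\beta\le\tau^{13/R}$. Then $\mathrm{BC}(PW',QW')\le\tau^3$ for all $P$ on $\mathcal U$ and $Q$ on $\mathcal B$.*

Separation then yields a certificate.

**Proposition 4.5.** *If $W$ separates $T$ with error $\tau^2$, then $\mathrm{rad}(W,T)\ge\lfloor L/(3\Lambda(W))\rfloor$.*

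*Proof.* The separating detector is admissible and has $p_A=1-\varepsilon$ on $\mathcal U$. If $\|x-y\|_0\le L/(3\Lambda(W))$, then $\mathrm{BC}(W_x,W_y)\ge\tau^{1/3}$. By (1), $\mathrm{TV}(W_x,W_y)\le1-\tau^{2/3}/2$. Every feasible $f'$ therefore has $\mathbb E_{W_y}f'\ge\tau^{2/3}/2-\varepsilon\ge\tau$. ∎

**Tightness of the reduction.** By Proposition 3.3(a), $\mathcal T_R$ contains all keyword tasks with $K=2R\le N/2$. The hypothesis of Theorem 4.1 is therefore also necessary, up to a constant factor in $K$.

## 5 Case Studies

Throughout this section, $R$ is an integer with $1\le R\le N/4$, and

$$
s=\frac{\sqrt{NL}}R,\qquad \lambda_q(s)=\ln\big(1+\min\{s,qs^2\}\big).
$$

### 5.1 Certified Radius of the Uniform Kernel

The uniform kernel replaces a token, with probability $\beta$, by a uniformly chosen different token. Equivalently,

$$
W_a=\rho\,e_a+\sigma\,\mathrm{Unif}(\mathcal V),\qquad \sigma=\frac{\beta q}{q-1},\qquad\rho=1-\sigma,
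$$

where $e_a$ is the point mass at $a$.

**Theorem 5.1.** (Proof in Appendices C.1–C.3.) *For every $q\ge2$,*

$$
1+\min_{T\in\mathcal T_R}\mathrm{rad}_{\rm unif}(T)\ \asymp\ 1+\min\Big\{R,\frac L{\lambda_q(s)}\Big\}.
$$

*One noise rate attains the lower bound on all of $\mathcal T_R$. One keyword task gives the upper bound for all noise rates, under either certificate.*

**Corollary 5.2.** *For $N\ge64L$ and every $q\ge2$,*

$$
\max_T\frac{1+\mathrm{rad}_{\rm abs}(T)}{1+\mathrm{rad}_{\rm unif}(T)}\asymp\sqrt{N/L}.
$$

*Proof.* For the upper bound we may assume $\mathrm{rad}_{\rm abs}(T)\ge1$. Apply Theorem 5.1 with $R=\min\{\mathrm{rad}_{\rm abs}(T),\lfloor N/4\rfloor\}$ and use $\lambda_q(s)\le s$. For the lower bound, take $R=\lceil\sqrt{NL}\rceil$, for which $\lambda_q(s)\asymp1$. ∎

Thus, a large vocabulary does not close the gap between the optimized kernels, although it closes the gap at matched $p_A$.

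### 5.2 Certified Radius without a Mask Symbol

One might try to avoid this loss through synonym substitution or token-dependent noise rates. Such kernels still have only $q$ outputs. Define

$$
R_m^*=\max_{W:\,|\mathcal Z|=m}\ \min_{T\in\mathcal T_R}\mathrm{rad}(W,T).
$$

Here the kernel is chosen before the task, and the detector after it.

**Theorem 5.3.** (Proof in Appendices C.2 and C.4.) *If $m<q$, then $R_m^*=0$. If $m>q$, then $\lfloor R/16\rfloor\le R_m^*<2R$. If $m=q$, then*

$$
1+R_q^*\asymp1+\min\Big\{R,\frac L{\ln(1+s^2)}\Big\}.
$$

*This last order is attained by the filler kernel $W_a=\rho e_a+(1-\rho)e_0$ for a suitable $\rho$, where $0$ is any fixed ordinary token.*

The reason is a dimension count. A singular kernel maps two different token distributions to the same output law. An invertible square kernel allows some mixture of keywords to imitate a fluctuation of the background noise. The absorbing kernel escapes both cases because it is injective but not surjective as a linear map.

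### 5.3 A Numerical Example

Take $\tau=4.6\times10^{-5}$, $\varepsilon=4.6\times10^{-6}$ and $q=50{,}257$, as in Chen et al. Let $N=4096$, $K=200$ and $|A|=\lfloor q/2\rfloor$. By Proposition 3.3(a), masking certifies radius **199**, which equals the Human Bound.

For the uniform kernel, Proposition 3.3(b) and Eq. (7) below force $\rho>0.39$. Hence $b(W)\le\sigma+2\sqrt{\sigma/q}<0.62$. By Proposition 3.3(c), no admissible detector and no noise rate certify more than **25** on this task.

**Comparison with the Bayesian Bound.** Chen et al. bound the radius by evaluating the uniform certificate at $p_A=1-\beta^K$. At $\beta=2^{-1/200}$, that bound is at least 199 by their kernel comparison. It accounts for destroyed keywords, whereas the loss here comes from created ones.

## 6 Conclusion and Future Work

Among tasks with a given masking radius, keyword detection is the hardest for every token kernel, in the sense of Theorem 4.1. This gives the worst-case cost of substitution noise up to constants and shows the value of a dedicated mask symbol. Sharp constants and an extension to context-dependent kernels remain open. Appendix D describes the scope of the results.

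## References

- A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.
- A. Bojchevski, J. Gasteiger, S. Günnemann. Efficient robustness certificates for discrete data. *ICML*, 2020.
- H. Chen, Z. Wei, Y. Huang, Y. Dong, J. Zhu. Towards the worst-case robustness of large language models. *TMLR*, 2026. arXiv:2501.19040.
- J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- B. Delattre, H. Wu, P. Caillon, W. Y. B. Lim, Y. Cao. Certified robustness under heterogeneous perturbations via hybrid randomized smoothing. *ICML*, 2026.
- J. Hązła, A. Samorodnitsky, O. Sberlo. On codes decoding a constant fraction of errors on the BSC. *STOC*, 2021.
- R. Kaas, J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.
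- L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- G.-H. Lee, Y. Yuan, S. Chang, T. Jaakkola. Tight certificates of adversarial robustness for randomly smoothed classifiers. *NeurIPS*, 2019.
- A. Levine, S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. *AAAI*, 2020.
- A. Makur, Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory*, 2018.
- A. Pensia, A. R. Asadi, V. Jog, P.-L. Loh. Simple binary hypothesis testing under local differential privacy and communication constraints. *COLT*, 2023a.
- A. Pensia, V. Jog, P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inf. Theory*, 2023b.
- Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
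- G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

## A Proof of Proposition 3.3

**(a)** Take $\beta=2^{-1/K}$, and flag exactly when a keyword is visible. Then $g=0$ on $\mathcal B$ and $p_A\ge1/2$ on $\mathcal U$. For $d\le(1-3\tau)K$, we have $\beta^d\ge8^\tau/2\ge1/2+\tau$, so (2) holds.

**(b)** Under $\mu^{\otimes N}$, the number of keywords is binomial with integer mean $K$. Such a mean is also a median (Kaas & Buhrman, 1980). The prompt is therefore unsafe with probability at least $1/2$, and $\mathbb E_{(\mu W)^{\otimes N}}f\ge1/4$. Under $\nu^{\otimes N}$, the prompt is always benign. If $\chi^2$ is finite, Cauchy–Schwarz and $f^2\le f$ give

$$
\frac1{16}\le\tau\big(1+\chi^2(\mu W\|\nu W)\big)^N\le\tau e^{N\chi^2(\mu W\|\nu W)}.
$$

Finally, $L-\ln16\ge L/3$ because $L\ge\ln100$.

**(c)** Suppose radius $d\ge1$ is certified on $\mathcal U$. The Human Bound gives $d<K\le N-K$. Let $a,a'$ attain $b(W)$. Choose $x\in\mathcal U$ with token $a$ at $d$ positions, and change these to $a'$ to obtain $y$. The binary function $f'=\mathbb 1\{W_x>W_y\}$ satisfies

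$$
(1-\mathbb E_{W_x}f')+\mathbb E_{W_y}f'=\sum_z\min\{W_x(z),W_y(z)\}\le e^{-d\Lambda(W)}.
$$

If the right side were below $\varepsilon$, then $f'$ would be feasible with $\mathbb E_{W_y}f'<\tau$. Hence $d\Lambda(W)\le\ln(1/\varepsilon)\le2L$. ∎

## B Proofs for the Reduction

### B.1 Proof of Lemma 4.2

Put $m=\mu+\nu$, $\delta=\mu-\nu$, $D=D(\mu,\nu)$ and $D'=D(\mu W,\nu W)$. After exchanging $\mu$ and $\nu$ if necessary, the tokens with $\delta_a>0$ contribute at least $D/2$ to $D$.

**Step 1: Choose the keyword set.** For $j\ge0$, define

$$
A_j=\{a:2^{-j-1}m_a<\delta_a\le2^{-j}m_a\},\qquad D_j=\sum_{a\in A_j}\frac{\delta_a^2}{m_a}\le2^{-j}\delta(A_j).
$$

Let $O_j$ consist of the outputs that come mostly from $A_j$:

$$
O_j=\big\{z:((m\mathbb 1_{A_j})W)(z)>\tfrac12(mW)(z)\big\},\qquad D'_j=\sum_{z\in O_j}\frac{(\delta W)(z)^2}{(mW)(z)}.
$$

The sets $O_j$ are disjoint, so $\sum_jD'_j\le D'$. The levels with $D_j<2^{-j}D/8$ contribute at most $D/4$ to $\sum_jD_j\ge D/2$. The other levels thus contribute at least $D/4$, and one of them satisfies

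$$
D_j\ge2^{-j}D/8,\qquad D'_j/D_j\le4D'/D.
$$

Fix this $j$. Set $A=A_j$ and $t=\kappa/\delta(A)$. Then

$$
t\le\frac{\kappa}{2^jD_j}\le\frac{8\kappa}D\le\frac12. \tag{3}
$$

**Step 2: Construct the pair.** The positive and negative parts $\delta_+,\delta_-$ have a common mass $\theta\le1$. Since $\delta$ has a negative entry, $m$ has positive mass outside $A$. Let $\omega$ be the normalization of $m\mathbb 1_{\mathcal V\setminus A}$, so that $\omega\ge\frac12m\mathbb 1_{\mathcal V\setminus A}$. Define

$$
\mu'=(1-t\theta)\omega+t\delta_+,\qquad \nu'=(1-t\theta)\omega+t\delta_-.
$$

This is a keyword pair of rate $\kappa$ for $A$, and $\mu'-\nu'=t\delta$.

**Step 3: Bound its divergence.** By (3),

$$
\mu'+\nu'\ge\omega+t|\delta|\ge\tfrac12m\mathbb 1_{\mathcal V\setminus A}+t2^{-j-1}m\mathbb 1_A.
$$

Thus $(\mu'+\nu')W$ is at least $\frac14mW$ outside $O_j$ and at least $t2^{-j-2}mW$ on $O_j$. Using (3) again,

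$$
D(\mu'W,\nu'W)\le4t^2D'+2^{j+2}tD'_j\le2tD'+4\kappa\frac{D'_j}{D_j}\le32\kappa\frac{D'}D.\qquad∎
$$

### B.2 Proof of Lemma 4.3

Both sides of the hypothesis are homogeneous of degree $1/2$ in each argument. It therefore holds for all nonnegative measures on $\mathcal V$.

Replace $W'$ by $W$ one position at a time. At position $i$, fix the other outputs $z_{-i}$ and apply the hypothesis to

$$
\mu_a=\Pr\nolimits_P[x_i=a,\ z_{-i}],\qquad \nu_a=\Pr\nolimits_Q[x_i=a,\ z_{-i}].
$$

Given $x_i$, the output $z_i$ is independent of $z_{-i}$. Summing over $z_{-i}$ shows that this replacement multiplies $\mathrm{BC}$ by at most $c$. ∎

### B.3 Proof of Lemma 4.4

Choose a masking rate $\beta_0$ and an admissible detector $f$ that certify radius $R$. Admissibility forces $\beta_0<1$. Let $\pi=\min_{\mathcal U}p_A\in[1/2,1)$ and $w=1-\pi+\tau\in[\tau,0.51]$. By (2), $\beta_0^R\ge w$.

Let $k$ be the least positive integer with $\beta_0^{kR}\le\tau^{12}$. Since $\beta_0^R\ge\tau$, we have $\beta_0^k\ge\tau^{13/R}\ge\beta$. One $\beta$-masked copy of $x$ can therefore simulate $k$ independent $\beta_0$-masked copies. First mask it further, to rate $\beta_0^k$. Then, at each visible position, sample which copies see that position, conditioned on at least one doing so.

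From each copy $z$, draw a flag that equals $1$ with probability $f(z)$. Put

$$
\psi(1)=\sqrt{\frac\tau\pi},\qquad\psi(0)=\sqrt{\frac{1-\tau}{1-\pi}},\qquad u=\sqrt{\pi\tau}+\sqrt{(1-\pi)(1-\tau)}.
$$

Since $\psi(1)<\psi(0)$, each flag has $\mathbb E\psi\le u$ for $x\in\mathcal U$ and $\mathbb E\psi^{-1}\le u$ for $x\in\mathcal B$. Let $\Psi$ be the product of $\psi$ over the $k$ flags, which are independent given $x$. Post-processing and Cauchy–Schwarz give

$$
\mathrm{BC}(PW',QW')\le\sqrt{\mathbb E_P\Psi\ \mathbb E_Q\Psi^{-1}}\le u^k.
$$

If $w\le1/4$, then $u\le\sqrt\tau+\sqrt{1-\pi}\le\sqrt{2w}\le w^{1/4}$. If $1/4<w\le0.51$, then $u\le0.1+\sqrt w\le w^{1/4}$. In both cases, $u^k\le\beta_0^{kR/4}\le\tau^3$. ∎

### B.4 Proof of Theorem 4.1

Set $\kappa=4K/N$ and $\eta=L/(1024K)$. Both are less than $1/2$.

**Step 1: Keyword pairs stay apart.** Let $(\mu',\nu')$ be a keyword pair of rate $\kappa$. By the Chernoff bound, a prompt drawn from $\mu'^{\otimes N}$ has fewer than $K$ keywords with probability at most $e^{-9K/8}\le\tau$. The assumed detector thus flags with probability at least $1-2\tau$ under $\mu'^{\otimes N}$ and at most $\tau$ under $\nu'^{\otimes N}$. Hence

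$$
\mathrm{BC}(\mu'W,\nu'W)^N\le\sqrt\tau+\sqrt{2\tau}\le\tau^{1/4}.
$$

Since $L\le N$, (1) gives $D(\mu'W,\nu'W)\ge2(1-e^{-L/(4N)})\ge L/(4N)$.

**Step 2: Compare with masking.** Let $\mu,\nu$ be arbitrary distributions on $\mathcal V$. If $D(\mu,\nu)\ge16\kappa$, then Step 1 and Lemma 4.2 give

$$
D(\mu W,\nu W)\ge\frac L{512K}D(\mu,\nu).
$$

By (1), this implies $h(\mu W,\nu W)\ge\eta h(\mu,\nu)$. Otherwise, $\eta h(\mu,\nu)\le8\eta\kappa=L/(32N)$. In both cases,

$$
\mathrm{BC}(\mu W,\nu W)\le1-\eta h(\mu,\nu)+\frac L{2N}\le e^{L/N}\big(1-\eta h(\mu,\nu)\big). \tag{4}
$$

The last factor equals $\mathrm{BC}(\mu W',\nu W')$ for the absorbing kernel $W'$ with $\beta=1-\eta$. Since $R\ge2^{14}K$, we have $\beta\le e^{-\eta}\le\tau^{13/R}$. Lemmas 4.3 and 4.4 now give $\mathrm{BC}(PW,QW)\le e^L\tau^3=\tau^2$ for all $P$ on $\mathcal U$ and $Q$ on $\mathcal B$.

**Step 3: Obtain one detector.** By the minimax theorem and (1),

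$$
\max_f\Big(\min_{\mathcal U}g-\max_{\mathcal B}g\Big)=\min_{P,Q}\mathrm{TV}(PW,QW)\ge1-\tau^2. \tag{5}
$$

Since $0\le g\le1$, a maximizing $f$ separates $T$ with error $\tau^2$. ∎

**Remark.** For the uniform kernel and $R\ge13\sqrt{NL}$, a direct argument gives a much smaller constant. Take $\rho=13\sqrt{NL}/R$ and $\eta=13L/R\le1/2$. The kernel scales total variation by $\rho$, so (1) gives

$$
h(\mu W,\nu W)\ge\rho^2h(\mu,\nu)^2/2\ge\eta h(\mu,\nu)-L/(2N).
$$

This is (4), so this kernel separates every $T\in\mathcal T_R$ with error $\tau^2$.

## C Proofs for Specific Kernels

The functions $\lambda_q(s)$ and $\ln(1+s^2)$ are increasing. Multiplying $s$ by a constant changes each by at most a constant factor, uniformly in $q$.

### C.1 The Rate of the Uniform Kernel

For $q=2$, relabeling outputs exchanges $\beta$ and $1-\beta$, so we may assume $\rho\ge0$. For $q\ge3$, we always have $\rho\ge-1/2$. If $\sigma=0$, then $\Lambda=\infty$. Otherwise, put $r=|\rho|/\sqrt\sigma$ and $\alpha=\sigma/q$. We claim that

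$$
\Lambda\asymp\lambda_q(r). \tag{6}
$$

Direct computation gives

$$
b=\sigma-2\alpha+2\sqrt{\alpha(\rho+\alpha)},\qquad 1-b=\frac{\rho^2}{(\sqrt{\rho+\alpha}+\sqrt\alpha)^2}\le|\rho|.
$$

If $|\rho|\le1/2$, the denominator is $\asymp|\rho|+1/q$, where for negative $\rho$ we use $|\rho|\le\alpha$. Thus $\Lambda\asymp1-b\asymp\min\{|\rho|,q\rho^2\}\asymp\lambda_q(r)$.

If $\rho>1/2$, the denominator is at most $2$, and $\sigma\le b\le\min\{7/8,3\sqrt\sigma\}$. Thus $\Lambda\asymp\ln(1/\sigma)\asymp\ln(1+r)=\lambda_q(r)$.

### C.2 Lower Bounds for the Uniform and Filler Kernels

For $0<\rho<1$, both kernels keep a token with probability $\rho$ and resample it from a fixed law with probability $\sigma=1-\rho$. In particular, $b(W)\ge\sigma$. Let $C=2^{14}$.

**Case I: $R\ge7CL$.** Set $K=\lfloor R/C\rfloor$, so that $K\ge6L$ and $K\asymp R$. Put $v=\sigma$ for the uniform kernel and $v=\rho\sigma$ for the filler kernel. Choose $\rho$ to satisfy

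$$
\rho^2/v=16NL/K^2.
$$

Then $\rho K\ge3L$. This is immediate for $\rho\ge1/2$. For $\rho<1/2$, it follows from $\rho\ge8NL/K^2$.

Fix $A$, and count the outputs that lie in $A$. The count is a sum of independent indicators, each of variance at most $v$. Its mean has a common value on benign prompts and is at least $\rho K$ larger on unsafe prompts. Threshold halfway. By Bernstein's inequality, each error probability is at most

$$
\exp\Big(-\frac{\rho^2K^2/4}{2Nv+\rho K/3}\Big)\le e^{-L},
$$

because each term in the denominator is at most $\rho^2K^2/(8L)$.

Theorem 4.1 and Proposition 4.5 now give radius at least $\lfloor L/(3\Lambda)\rfloor$ on all of $\mathcal T_R$. For the uniform kernel, $r\asymp s$, so $\Lambda\asymp\lambda_q(s)$ by (6). For the filler kernel,

$$
\Lambda\le\ln(1/\sigma)=\ln(1+16NL/K^2)\asymp\ln(1+s^2).
$$

**Case II: $R<7CL$.** Take $\sigma=R\tau^{4/R}/(2eN)$, and flag $z$ when $\mathrm{dist}(z,\mathcal U)\le R/2$. Since $\mathrm{dist}(\mathcal U,\mathcal B)>R$, an error requires more than $R/2$ resampled positions. This has probability at most $(2eN\sigma/R)^{R/2}=\tau^2$. Proposition 4.5 applies with

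$$
\Lambda\le4L/R+\ln(2eN/R).
$$

Here $4\le N/R\le7Cs^2$. Hence $\ln(2eN/R)\lesssim\min\{\lambda_q(s),\ln(1+s^2)\}$, which gives both lower bounds. ∎

### C.3 Upper Bound in Theorem 5.1

Use $T_{A,2R}\in\mathcal T_R$ with $|A|=\lfloor q/2\rfloor$. If $\sigma=0$, the radius is zero by Proposition 3.3(c), so assume $\sigma>0$.

Put $\theta=|A|/q\in[1/3,1/2]$ and $\kappa=2R/N$. Let $\nu$ be uniform outside $A$, and let $\mu=(1-\kappa)\nu+\kappa\,\mathrm{Unif}(A)$. Both output laws are uniform within $A$ and within its complement. Their masses on $A$ are $\sigma\theta$ and $\sigma\theta+\rho\kappa$. Since $\sigma\le3/2$,

$$
\chi^2(\mu W\|\nu W)=\frac{\rho^2\kappa^2}{\sigma\theta(1-\sigma\theta)}\le8\kappa^2r^2. \tag{7}
$$

If an admissible detector exists, Proposition 3.3(b) gives $r^2\ge s^2/96$. Proposition 3.3(c) and (6) then bound the radius by a constant times $L/\lambda_q(s)$. The radius is also below $2R$ by the Human Bound. Both bounds hold for either certificate. ∎

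### C.4 Remaining Bounds in Theorem 5.3

**More than $q$ outputs.** Use the absorbing kernel with $\beta=\tau^{13/R}$. By Lemma 4.4 and the minimax identity in (5), it separates every $T\in\mathcal T_R$ with error $\tau^2$. For $d\le R/16$, we have $\beta^d\ge\tau^{13/16}\ge2\tau\ge\varepsilon+\tau$, so (2) holds. The Human Bound for $T_{A,2R}$ gives $R_m^*<2R$.

**Constructing keyword pairs.** Let $\kappa=2R/N\le1/2$. Fix a token $a_0$ and a nonzero vector $\delta\in\mathbb R^{\mathcal V}$ whose entries sum to zero. Put $n=\sum_{a\ne a_0}|\delta_a|>0$. After changing the sign of $\delta$ if necessary, the set $A=\{a\ne a_0:\delta_a>0\}$ has $\delta(A)\ge n/2$.

Set $t=\kappa/\delta(A)\le2\kappa/n$. Away from $a_0$, define $\mu=t\delta_+$ and $\nu=t\delta_-$, and put their remaining mass on $a_0$. This is a keyword pair of rate $\kappa$ for $A$, with $\mu-\nu=t\delta$ and $\nu(a_0)\ge1/2$. Therefore

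$$
\chi^2(\mu W\|\nu W)\le\frac{8\kappa^2}{n^2}\sum_z\frac{(\delta W)(z)^2}{W_{a_0}(z)}. \tag{8}
$$

**Linearly dependent rows.** Choose $\delta\ne0$ with $\delta W=0$. Its entries sum to zero because $W$ is stochastic. By (8) and Proposition 3.3(b), $T_{A,2R}$ has no admissible detector. This covers all kernels with fewer than $q$ outputs and all singular kernels with $q$ outputs.

**Invertible kernels with $q$ outputs.** Write $b=b(W)<1$ and $c=1-b$. If $b=0$, every keyword task has radius zero by Proposition 3.3(c). Assume $b>0$.

Let $a,a'$ attain $b$. Put $E=\{z:W_a(z)>W_{a'}(z)\}$, $u=W_a(E)$ and $v=W_{a'}(E)$. By (1), $\Delta=u-v$ lies in $[c,1-b^2/2]$. Since $u\ge\Delta$ and $1-v\ge\Delta$,

$$
u(1-u)+v(1-v)\ge\Delta(1-\Delta)\ge cb^2/2.
$$

Thus some $a_0\in\{a,a'\}$ has

$$
\gamma:=W_{a_0}(E)\big(1-W_{a_0}(E)\big)\ge cb^2/4.
$$

Let $\phi=\mathbb 1_E-W_{a_0}(E)$. By invertibility, there is a vector $\delta$ with

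$$
(\delta W)(z)=\phi(z)W_{a_0}(z)\quad\text{for all }z.
$$

It is nonzero, its entries sum to zero, and the sum in (8) equals $\gamma$. It remains to bound $n$ from below. For each token $y$,

$$
W_y-W_{a_0}=\big(\sqrt{W_y}-\sqrt{W_{a_0}}\big)^2+2\sqrt{W_{a_0}}\big(\sqrt{W_y}-\sqrt{W_{a_0}}\big).
$$

The first term sums to at most $2c$. Since $|\phi|\le1$, Cauchy–Schwarz gives $|\langle\phi,W_y-W_{a_0}\rangle|\le2c+2\sqrt{2c\gamma}$. Consequently,

$$
\gamma=\langle\phi,\delta W\rangle=\sum_{y\ne a_0}\delta_y\langle\phi,W_y-W_{a_0}\rangle\le n\big(2c+2\sqrt{2c\gamma}\big).
$$

Substituting into (8), and using $c/\gamma\le4/b^2$, gives

$$
\chi^2(\mu W\|\nu W)\le32\kappa^2c\big(\sqrt{c/\gamma}+\sqrt2\big)^2\le400\kappa^2\frac c{b^2}\le400\kappa^2\big(e^{2\Lambda(W)}-1\big).
$$

If $T_{A,2R}$ has an admissible detector, Proposition 3.3(b) now yields $e^{2\Lambda(W)}\ge1+s^2/4800$. Proposition 3.3(c) and the Human Bound give

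$$
\mathrm{rad}(W,T_{A,2R})\le\min\Big\{2R,\frac{4L}{\ln(1+s^2/4800)}\Big\}.
$$

This matches the filler kernel's lower bound from Appendix C.2. ∎

## D Limitations

**Worst-case tasks.** We bound the smallest certified radius over the unsafe prompts of a worst-case task. We do not predict average radii on AdvBench, whose short prompts lie outside the regime of Corollary 5.2.

**Computation.** The detector in Theorem 4.1 comes from the minimax theorem and is not claimed to be efficient. The constant $2^{14}$ has not been optimized.

**Certificate model.** The upper bounds use the cap on $p_A$ and the requirement $g\ge1/2$ on unsafe prompts. They cover the fractional and 0-1 certificates for one token kernel applied independently at every position. They do not cover context-dependent noise or certificates that use further information about the detector.
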